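# THE SHORTFALL ASPIRATION LEVEL CRITERION FROM A TAIL OF MEAN ZERO

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The goal driven model of Chen's thesis rests on a four-part theorem about random variables that have negative mean and are positive with positive probability. For such variables, the shortfall aspiration level criterion bounds the probability of success from below, is attained with a value in (0,1), and has a conditional-value-at-risk (CVaR) representation. Among normal variables of this kind, maximizing it also maximizes the probability of success.

We obtain all four parts from one observation: some upper tail of the distribution has mean zero. The proof uses the quantile function, the intermediate value theorem and one elementary inequality. It allows atoms, assumes no theory of CVaR, and involves no computation with the normal density.

## 1. INTRODUCTION

Decisions under uncertainty are often judged against a target. The probability of meeting the target is the obvious score, but it is hard to optimize and ignores the size of a miss. Chen [3] (see also Chen and Sim [4]) replaced it with the *shortfall aspiration level criterion*. Theorem 1 of [3] justifies this choice and reduces the resulting model to problems with CVaR objectives. That theorem is the subject of this note.

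**Notations** A tilde marks a random variable, and P and E stand for probability and expectation. We write $t^+=\max\{t,0\}$. Integrals over subintervals of $(0,1)$ are taken with respect to Lebesgue measure.

### 1.1 Earlier Proofs

The proof in [3] treats the four parts by four different arguments.

- Part (a) majorizes a step function.
- Part (b) finds the limits of the objective at both ends of $(0,\infty)$, produces a point where it is below one, and deduces that a minimizer exists.
- Part (c) combines (b) with a chain of reformulations, taking the minimum that defines CVaR from Rockafellar and Uryasev [11].
- Part (d) converts two optimization problems into the same ratio problem. It needs the closed form of the normal CVaR and the monotonicity of $\phi(\Phi^{-1}(\gamma))/\gamma$, where $\phi$ and $\Phi$ are the standard normal density and distribution function.

One minus the criterion later reappeared as the *buffered failure probability*. Rockafellar and Royset [10] define it through the level at which CVaR vanishes, and we take the idea of a tail of mean zero from them. Building on the theory of CVaR, Norton and Uryasev [8] and Mafusalov and Uryasev [6] established its minimization formula, and [8] expresses a minimizer through a quantile. Zhitlukhin [12] gave an $L^p$ extension using duality. In the direction of part (d), Norton, Khokhlov and Uryasev [7] showed that the same portfolio minimizes the buffered probability under several parametric families.

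Closest in method is the work of Carraro, El Karoui and Obłój [1]. They express the tail of the Hardy–Littlewood transform as an infimum of the same kind, in the setting of the Fenchel duality between $\mathrm E((\tilde v-\beta)^+)$ and the integrated quantile function. Our inequality (2.4) is Young's inequality for this conjugate pair; see also Ogryczak and Ruszczyński [9] and Gushchin and Borzykh [5].

### 1.2 Purpose of the Note

The ingredients just described are known. The simplification lies in locating the tail of mean zero *first*, directly from the two hypotheses, and reading the whole theorem off it. Our aims are the following.

- To prove parts (a), (b) and (c) together, with no analysis of the objective as a function of its parameter and no imported result on CVaR or duality.
- To prove part (d) by writing the probability of success as a nondecreasing function of the criterion. This removes the ratio problem, the normal closed forms and any need for strict monotonicity.

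## 2. SHORTFALL ASPIRATION LEVEL CRITERION AND THE TAIL OF MEAN ZERO

### 2.1 The Two Criteria

A *prospect* is a real random variable $\tilde v$, interpreted as cost minus target. As in [3], we consider prospects with

$$\mathrm E(\tilde v)<0,\qquad \mathrm P(\tilde v>0)>0. \tag{2.1}$$

The first condition entails $\mathrm E(\tilde v^+)<\infty$. The value $\mathrm E(\tilde v)=-\infty$ is permitted.

**Definition 1.** For a prospect satisfying (2.1), the aspiration level criterion and the shortfall aspiration level criterion are

$$ALC(\tilde v)\triangleq\mathrm P(\tilde v\le0),\qquad SALC(\tilde v)\triangleq1-\inf_{a>0}\frac{\mathrm E\big((\tilde v+a)^+\big)}{a}. \tag{2.2}$$

In [3] the quotient is written $\mathrm E(\mathcal S(\tilde v/a))$, with $\mathcal S(t)=(t+1)^+$.

**Definition 2.** If $\mathrm E(\tilde v^+)<\infty$ and $\gamma\in(0,1)$, let

$$CVaR_{1-\gamma}(\tilde v)\triangleq\min_{\beta\in\Re}\left(\beta+\frac{\mathrm E\big((\tilde v-\beta)^+\big)}{\gamma}\right). \tag{2.3}$$

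The existence of this minimum will follow from (2.4).

### 2.2 Properties of the Criterion

**Theorem 1.** (Chen [3, Theorem 1]) Suppose that $\tilde v$ satisfies (2.1).

(a) $SALC(\tilde v)\le ALC(\tilde v)$.

(b) $SALC(\tilde v)\in(0,1)$, and the infimum in (2.2) is attained at a finite $a^*>0$.

(c) $SALC(\tilde v)=\sup\{1-\gamma\ :\ CVaR_{1-\gamma}(\tilde v)\le0,\ \gamma\in(0,1)\}$.

(d) Let $\tilde v(\boldsymbol x)$, $\boldsymbol x\in X$, be normally distributed prospects satisfying (2.1). Every maximizer of $SALC(\tilde v(\boldsymbol x))$ over $X$ is a maximizer of $ALC(\tilde v(\boldsymbol x))$ over $X$.

**Proof :** For $u\in(0,1)$, put

$$q(u)=\min\{t:\mathrm P(\tilde v\le t)\ge u\},\qquad T(u)=\int_u^1q .$$

The quantile function $q$ is nondecreasing, and $q(u)\le t$ exactly when $u\le\mathrm P(\tilde v\le t)$. Hence $q$ has the same distribution as $\tilde v$. Since $q$ is monotone and $q^+$ is integrable, $T$ is finite and continuous on $(0,1)$. For every real $\beta$,

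$$\mathrm E\big((\tilde v-\beta)^+\big)=\int_0^1(q-\beta)^+\ \ge\ \int_u^1(q-\beta)=T(u)-(1-u)\beta . \tag{2.4}$$

Equality holds at $\beta=q(u)$, because $q$ is nondecreasing.

Let $\alpha=ALC(\tilde v)$, so that $\alpha<1$. As $u\downarrow0$, we have $T(u)\to\mathrm E(\tilde v)<0$. On the other hand, $q>0$ on $(\alpha,1)$, so $T>0$ on $[\alpha,1)$. By continuity, $T$ has a largest zero $s$, and

$$0<s<\alpha<1,\qquad T(s)=0,\qquad T>0\ \text{ on }(s,1). \tag{2.5}$$

Moreover $q(s)<0$, since otherwise $T(s)\ge T(\alpha)>0$.

**(a), (b)** Take $u=s$ and $\beta=-a$ in (2.4). This gives

$$\mathrm E\big((\tilde v+a)^+\big)\ge(1-s)\,a,$$

with equality at $a^*=-q(s)>0$. Thus $SALC(\tilde v)=s$, and (2.5) gives the stated bounds.

**(c)** Dividing (2.4) by $1-u$ shows that the minimum in (2.3) exists and that

$$CVaR_u(\tilde v)=\frac{T(u)}{1-u}. \tag{2.6}$$

By (2.5), the largest $u$ for which this is nonpositive is $s$.

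**(d)** Fix $\boldsymbol x\in X$ and let $s=SALC(\tilde v(\boldsymbol x))$. Write $\tilde v(\boldsymbol x)=\mu+\sigma\tilde z$ with $\tilde z$ standard normal. Here $\sigma>0$, because (2.1) excludes constants. By (2.6), and on replacing $\beta$ with $\mu+\sigma\beta$ in (2.3),

$$0=CVaR_s(\tilde v(\boldsymbol x))=\mu+\sigma\,CVaR_s(\tilde z).$$

Therefore

$$ALC(\tilde v(\boldsymbol x))=\mathrm P(\tilde z\le-\mu/\sigma)=\mathrm P\big(\tilde z\le CVaR_s(\tilde z)\big). \tag{2.7}$$

The right side depends on $\boldsymbol x$ only through $s$. It is nondecreasing in $s$, because the factor $1/\gamma=1/(1-s)$ in (2.3) increases with $s$. So a decision that maximizes $s$ also maximizes $ALC$. ■

**Remark :** The proof shows that the inequality in (a) is strict and that the supremum in (c) is attained. Normality served only to supply a common distribution for $\tilde z$. Hence (d) holds for any prospects that satisfy (2.1) and are distributed as $\mu(\boldsymbol x)+\sigma(\boldsymbol x)\tilde z$, with $\sigma(\boldsymbol x)>0$ and $\tilde z$ fixed. The variable $\tilde z$ may have atoms or infinite variance.

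**Remark :** Condition (2.1) in part (d) is also in force in [3], where the criterion is defined only under that condition. Adding nondegenerate normal competitors with nonnegative mean would not affect the conclusion. Their probability of success is at most $1/2$, whereas that of a normal prospect satisfying (2.1) exceeds $1/2$.

### 2.3 Example: A Newsvendor with Uniform Demand

The tail of mean zero may contain only part of an atom, and this already happens in the newsvendor problem. We work out one instance; Chen, Long and Perakis [2] study the newsvendor with a target in general.

Take selling price 2, purchasing cost 1, no salvage value, target profit $1/8$, and demand $\tilde d$ uniform on $[0,1]$. An order $x\ge0$ has the prospect

$$\tilde v(x)=\tfrac18+x-2\min\{x,\tilde d\}.$$

This is nonincreasing in the demand. For $x\le\gamma<1$ we therefore have

$$T(1-\gamma)=\int_0^\gamma\Big(\tfrac18+x-2\min\{x,t\}\Big)\,dt=\Big(x-\frac\gamma2\Big)^2+\frac{\gamma(1-2\gamma)}8 .$$

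For $x>\gamma$ the integral equals $\gamma/8+\gamma(x-\gamma)$, which is positive.

Identity (2.6) needs only $\mathrm E(\tilde v^+)<\infty$. It shows that the least $\gamma$ for which some order has $CVaR_{1-\gamma}\le0$ is $\gamma^*=1/2$, and that the only such order is $x^*=1/4$. The prospect $\tilde v(x^*)$ has mean $-1/16$ and is positive with probability $3/16$, so (2.1) holds and $SALC=1/2$. It has an atom of mass $3/4$ at $-a^*=-1/8$, and one third of this atom lies in the tail.

Here $\mathrm P(\tilde d<x^*)=1/4\ne\gamma^*$. The identity $\gamma^*=\mathrm P(\tilde d<x^*)$ stated in [3, Theorem 3(ii)] thus fails in this instance. Theorem 1 does not depend on it.

### 2.4 Reduction to CVaR Subproblems

The same zero $s$ gives the test behind the binary search of [3].

**Proposition 1.** If $\tilde v$ satisfies (2.1) and $\gamma\in(0,1)$, then

$$SALC(\tilde v)\ge1-\gamma\quad\Longleftrightarrow\quad CVaR_{1-\gamma}(\tilde v)\le0 .$$

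**Proof :** By (2.3), $CVaR_u(\tilde v)$ is nondecreasing in $u$. By (2.5) and (2.6), it vanishes at $u=s=SALC(\tilde v)$ and is positive for $u>s$. ■

Suppose that all feasible prospects satisfy (2.1) and that $CVaR_{1-\gamma}(\tilde v(\boldsymbol x))$ attains its minimum over $X$. Then the level $1-\gamma$ is achievable exactly when this minimum is nonpositive.

## 3. CONCLUSION

Under (2.1), the shortfall aspiration level criterion is the point where the integrated upper quantile $T$ crosses zero. The position of this point gives the bounds in Theorem 1, and the quantile there gives the minimizer. The sign of $T$ gives the CVaR representation. Within a location–scale family, the equation $T(s)=0$ determines the probability of success.
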